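# A Short Proof for the Continuous Relaxation of the SONET Ring Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dell'Amico, Labbé and Maffioli proved that their algorithm CSONET minimizes the maximum edge load of an undirected ring with splittable demands and fixed initial loads, and that the minimum equals a bound determined by at most two edges. We give a short, self-contained proof of both statements. We minimize the sum of the squared overloads, draw the ring as a circle with the overloads as edge lengths, and look at the two ends of one diameter. The proof uses no uncrossing of cuts, no case analysis of saturated constraints and no duality theorem.

*Keywords:* Communications. Networks: ring loading, multicommodity flows. Programming, linear: algorithms.

## 1 Introduction

In a bidirectional SONET ring the traffic between two locations can travel in either direction, and the capacity to be installed is dictated by the busiest link. The Ring Loading Problem asks for one direction for each demand so that this capacity is as small as possible. Its continuous relaxation, in which a demand may be divided between the two directions, supplies the lower bounds for the exact method of [2] and the starting point for the rounding methods of [3, 4].

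The problem was introduced in [1]. The main theorem of Dell'Amico, Labbé and Maffioli [2, Theorem 3.1] states that a greedy algorithm, CSONET, solves the relaxation and attains a natural cut bound $L$. Schrijver, Seymour and Winkler [3] developed the same arguments independently, and theirs is the simplest earlier proof known to us. Both proofs rest on uncrossing: a cut on each side of the current demand is compared with two other cuts through the same edges. The formula for the optimal value also follows from the theorem of Okamura and Seymour [5], and faster algorithms are given in [6, 7]. Our contribution is a new proof, which uses none of these results.

We formulate the problem in Section 2. In Section 3 we recall the algorithm and prove the theorem. Section 4 compares the proof with the earlier ones and records the origin of its ingredients.

## 2 Formulation

Let $G=(V,E)$ be a ring with $n$ edges, each edge $\ell$ having an initial load $t_\ell\ge 0$. Each demand $k\in\{1,\dots,m\}$ joins two distinct nodes and has weight $w_k>0$. Demands which produce no traffic are discarded, and the data need not be integers. The clockwise path $\Pi_k^+$ and the counter-clockwise path $\Pi_k^-$ of demand $k$ partition $E$.

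A *solution* is a vector $x\in[0,1]^m$. It sends $w_kx_k$ units along $\Pi_k^+$ and $w_k(1-x_k)$ units along $\Pi_k^-$. For $0\le i\le m$, the first $i$ demands put on edge $\ell$ the traffic

$$F_\ell^i=\sum_{k\le i:\ \ell\in\Pi_k^+}w_kx_k+\sum_{k\le i:\ \ell\in\Pi_k^-}w_k(1-x_k),$$

and the *load* of $\ell$ is $\lambda_\ell=t_\ell+F_\ell^m$. The continuous relaxation is

$$\mathrm{C(P)}\qquad\qquad \min_{x\in[0,1]^m}\ \max_{\ell\in E}\ \lambda_\ell .$$

## 3 The algorithm for the continuous relaxation

For edges $r,s$, let $C_{r,s}$ be the set of demands having $r$ on one of their two paths and $s$ on the other. As in [3] we admit $r=s$, in which case this set is empty. For $0\le i\le m$ define

$$B_{r,s}^i=\frac12\Bigg(\sum_{k>i,\ k\in C_{r,s}}w_k+F_r^i+F_s^i+t_r+t_s\Bigg). \tag{1}$$

This quantity depends only on $x_1,\dots,x_i$, and its last value is $B^m_{r,s}=\frac12(\lambda_r+\lambda_s)$. At step $i$ it grows by the traffic of demand $i$ that passes through both $r$ and $s$:

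$$B_{r,s}^i-B_{r,s}^{i-1}=\begin{cases}w_ix_i&\text{if } r,s\in\Pi_i^+,\\ w_i(1-x_i)&\text{if } r,s\in\Pi_i^-,\\ 0&\text{if } i\in C_{r,s}.\end{cases} \tag{2}$$

Indeed, in the first two lines $F_r$ and $F_s$ each gain the stated amount, while in the third the term $w_i$ moves from the sum in (1) to $F_r+F_s$.

By (2), every solution satisfies $B^0_{r,s}\le B^m_{r,s}\le\max_\ell\lambda_\ell$. Hence

$$L=\max_{r,s\in E}B_{r,s}^0 \tag{3}$$

is a lower bound for C(P). In this notation the algorithm of [2] reads as follows.

> **Algorithm CSONET**
>
> compute $L$ by (3);
>
> **for** $i:=1$ **to** $m$ **do**
>
> $\qquad\Delta^+:=L-\max\{B^{i-1}_{r,s}: r,s\in\Pi_i^+\}$;
>
> $\qquad\Delta^-:=L-\max\{B^{i-1}_{r,s}: r,s\in\Pi_i^-\}$;
>
> $\qquad$**if** $\Delta^+\ge\Delta^-$ **then** $x_i:=\min(1,\Delta^+/w_i)$ **else** $x_i:=\max(0,1-\Delta^-/w_i)$
>
> **endfor**

In [2] each maximum over pairs of edges is written in two parts. The pairs with $r\ne s$ give the quantities called $L1$ and $C1$ there, and those with $r=s$ give $L2$ and $C2$.

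**Theorem 3.1** ([2]) *The vector computed by CSONET is an optimal solution of* C(P)*, and its maximum load is $L$.*

**Proof.** Call a partial solution $(x_1,\dots,x_j)\in[0,1]^j$ *admissible* if $B^j_{r,s}\le L$ for all $r,s\in E$.

*(a) Every admissible partial solution can be completed so that no load exceeds $L$.*

Let $y_\ell=\max(0,\lambda_\ell-L)$ be the overload of edge $\ell$. By compactness we can choose $x_{j+1},\dots,x_m\in[0,1]$ to minimize $\Phi=\sum_\ell y_\ell^2$. Suppose that $\Phi>0$. Draw the ring as a circle in which edge $\ell$ is an arc of length $y_\ell$, so that edges without overload shrink to points.

If a demand $k>j$ sends positive traffic along a path $\Pi$, then $\Pi$ covers at most half of the circle. Otherwise, moving a small amount $\varepsilon>0$ of this traffic to the other path would change $\Phi$ by

$$2\varepsilon\Big(\sum_{\ell\notin\Pi}y_\ell-\sum_{\ell\in\Pi}y_\ell\Big)+o(\varepsilon)<0,$$

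since the derivative of $\max(0,u)^2$ is $2\max(0,u)$.

Now take any diameter with neither end at a node. Its ends lie in the interiors of overloaded edges $r$ and $s$, possibly equal. A path containing both $r$ and $s$ has two antipodal points in its interior, so it covers more than half of the circle. Thus no demand $k>j$ sends traffic along such a path, and (2) gives $B^m_{r,s}=B^j_{r,s}$. Therefore

$$L<\tfrac12(\lambda_r+\lambda_s)=B^m_{r,s}=B^j_{r,s}\le L,$$

a contradiction. Hence $\Phi=0$, which proves (a).

*(b) Each iteration of CSONET preserves admissibility.*

Let $(x_1,\dots,x_{i-1})$ be admissible. By (2), appending $x_i\in[0,1]$ preserves admissibility if and only if $w_ix_i\le\Delta^+$ and $w_i(1-x_i)\le\Delta^-$. The admissible values of $x_i$ therefore form the interval

$$\max(0,\,1-\Delta^-/w_i)\ \le\ x_i\ \le\ \min(1,\,\Delta^+/w_i). \tag{4}$$

This interval is not empty, because the completion of $(x_1,\dots,x_{i-1})$ given by (a) satisfies $B^i_{r,s}\le B^m_{r,s}\le L$ for all $r,s$. The algorithm chooses one of its two endpoints, which proves (b).

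The empty partial solution is admissible by (3), so by (b) the output is admissible. Thus $\lambda_\ell=B^m_{\ell,\ell}\le L$ for every edge $\ell$, and the output attains the lower bound $L$. $\square$

### 3.1 Complexity and implementation

Identity (2) also gives the running time stated in [2]. It suffices to keep the $n\times n$ table of the current values $B_{r,s}$. The table is initialized from (1) in $O(mn^2)$ operations. Each iteration reads $\Delta^+$ and $\Delta^-$ from it and updates it by (2) in $O(n^2)$ operations, so the total is $O(mn^2)$.

## 4 Some final remarks

The bound $L$, the algorithm and the invariant that we call admissibility are those of [2]. The difficulty in the theorem is to show that the interval (4) is not empty, and this is where the proofs differ. In [2] an edge or a cut is saturated on one path of demand $i$, and an edge or a cut is then examined on the other path, which leads to four separate computations. The argument of [3] treats these together through the uncrossing inequality

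$$W_{r,s}+W_{u,v}+2w_i\le W_{r,v}+W_{s,u}.$$

Here $W$ is the weight of the unrouted demands crossing a cut, and the edges $r,s\in\Pi_i^+$ and $u,v\in\Pi_i^-$ occur in the cyclic order $r,s,v,u$. The inequality is checked against the possible positions of a demand relative to the four edges, and is then combined with the constraints of the four cuts.

Part (a) replaces this step by the fact that an arc with both ends of a diameter in its interior is longer than a semicircle. It examines a single pair of edges and never compares two cuts. With $j=0$ it shows that the optimal value is $L$ without induction and without reference to an algorithm. It also explains why two edges suffice for the bound: they are the two ends of a diameter. Part (b) then covers both branches of CSONET at once, and applies equally to any other choice of $x_i$ in (4).

The ingredients of (a) are classical. That a routing of minimum convex cost uses only shortest paths for the marginal costs goes back to Beckmann, McGuire and Winsten [8]. Charging only the traffic in excess of capacity is a familiar way to test multicommodity feasibility; see for instance [9]. Diameters occur in the well-known representation of the distance on a circle as an average of cut metrics (see [10] for such representations). Combined with the duality criterion for multicommodity flows [11], that representation gives another derivation of the optimal value, and this derivation suggested ours. Taking the overloads of a least-squares routing as lengths removes both the duality theorem and the averaging, since any one diameter that avoids the nodes gives the contradiction. We have not seen this argument elsewhere.
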